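# The weak-factor threshold of the approximate tensor factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate tensor factor models restrict the idiosyncratic component only through sums of its low-order moments. We determine how weak the factors can be under such a restriction. Let $N$ be the total number of observations, and let $p_J$ be the product of the dimensions in a set $J$ of modes, time included. When cumulants are summable up to order four, the critical signal energy is $\min_J\max\{p_J,N/\sqrt{p_J}\}$, for tensors of every order and shape. It is never smaller than $N^{2/3}$. Below this level, no estimator can be guaranteed to correlate with the loadings and no test can detect the factor. Above it, least squares attains the minimax rate and can be computed by iterative projections. When cumulants are summable up to a large order $q$, the critical energy is the larger of $\sqrt N$ and the largest dimension, within a factor $N^{2/q+o(1)}$. Thus the level $\sqrt N$, which is conjectured to be a computational barrier under independent noise, is an unconditional statistical barrier in the approximate model.

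*Keywords:* Least squares; Minimax lower bound; Projection estimation; Tensor factor model; Weak factors.

*2020 MSC:* Primary 62H25; Secondary 62C20.

## 1. Introduction

Trade flows by commodity, macroeconomic indicators by country and sequences of brain images are all recorded as time series of arrays. Factor models are the standard way to reduce the dimension of such data. Their theory was developed first for vectors [3], and later for matrices [21] and tensors [7]. In Tucker form, the model for $\mathcal X_t\in\mathbb R^{p_1\times\cdots\times p_K}$ is

$$\mathcal X_t=\mathcal S_t+\mathcal E_t,\qquad \mathcal S_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K,\qquad 1\le t\le T,\tag{1.1}$$

where $A_k$ is a $p_k\times r_k$ loading matrix and $\mathcal F_t$ is a small tensor of factors.

Barigozzi, He, Li and Trapani [5] study the *approximate* version of (1.1). The noise may be dependent along every mode and over time. It need not be Gaussian, linear or mixing: only certain sums of its moments, of order at most four, are bounded. They derive a projection algorithm from the least squares problem and analyse its first step for strong factors. They leave aside weak factors and the limit of the recursion.

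One question lies behind both omissions. How much signal does the approximate model require, and does least squares succeed whenever any method can?

### 1.1. Contributions of the paper

We treat time as mode $0$, with $p_0=T$. Put $N=p_0p_1\cdots p_K$, $\bar p=\max_{0\le j\le K}p_j$, and $p_J=\prod_{j\in J}p_j$ for $J\subseteq\{0,\dots,K\}$. Let $\beta^2$ be the order of the signal energy $\sum_t\|\mathcal S_t\|_F^2$, so that strong factors have $\beta^2\asymp N$. Define

$$\tau_4=\min_J\max\Big\{p_J,\frac N{\sqrt{p_J}}\Big\},\qquad \tau_\infty=\max\{\bar p,\sqrt N\}.\tag{1.2}$$

Our main result is that **$\tau_4$ is the exact threshold under four summable cumulants**, with no logarithmic gap. If $\beta^2/\tau_4\to0$, estimation and detection are impossible. If $\beta^2/\tau_4\to\infty$, least squares is consistent and minimax optimal.

Second, **no fixed number of summable cumulants allows estimation below $\tau_\infty$**. With $q$ of them, least squares succeeds within a factor $N^{2/q+o(1)}$ of this level. Under independent Gaussian noise, $\beta^2\gg\bar p$ is enough in principle, and $\sqrt N$ is believed to limit only efficient algorithms. Our bound holds for all estimators and uses no hardness conjecture.

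Third, iterative projections from a suitable starting point converge to the global least squares solution throughout these ranges. The four-moment model therefore has no gap between statistical and computational thresholds.

The central argument is the lower bound at $\tau_4$. We disguise a rank-one tensor as noise by cancelling its fourth cumulant. One part of that cumulant is absorbed into the unknown noise covariance. The rest is cancelled by an explicit distribution built from orthogonal and antisymmetric random matrices. The two devices together cover every term exactly up to the level $\tau_4$.

### 1.2. Related literature

For vectors, Bai and Ng [4] treat weak loadings with the help of a bound on the spectral norm of the noise. For tensors, Han et al. [11] allow weak factors under serially uncorrelated noise, and give a computational lower bound conditional on a planted clique hypothesis. Chen and Lam [8] and Cen and Lam [6] allow weak factors and correlated noise generated by linear processes. Zhang et al. [23] study iterated mode-wise principal components. We know of no earlier lower bound that identifies the threshold for tensors under moment conditions alone.

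For independent noise, the levels $\bar p$ and $\sqrt N$ appear in [13, 17, 22]. Evidence of hardness between them, for low-degree polynomials, is given in [10, 15]. Auddy and Yuan [2] show that the advantage of tensor SVD over efficient methods disappears when independent entries have only four moments. There the obstruction is heavy tails, whereas here it is dependence.

Our lower bound at $\sqrt N$ combines the low-degree calculation of [15] with the duality argument that O'Donnell and Zhao [18] use for $k$-wise uniform distributions. Our local analysis of the iteration is close to that of Luo et al. [16]. The starting point uses the partial transpose and reduction criteria from quantum information [14, 19]. It is related to the sum-of-squares method of [13] and to the spectral analysis in [1].

STRUCTURE. Section 2 defines the estimators, Section 3 states the results and Section 4 concludes. The theorems are proved in Section 5, using lemmas proved in Appendix A.

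NOTATION. Stacking over $t$ gives tensors $\mathcal X,\mathcal S,\mathcal E$ of order $K+1$, which we identify with vectors in $\mathbb R^N$. Put $p=p_1\cdots p_K$, $p_{-k}=p/p_k$ and $r=r_1\cdots r_K$. The $p_J\times(N/p_J)$ unfolding is $\operatorname{mat}_J$, and $S_k,E_k$ are the mode-$k$ unfoldings of $\mathcal S,\mathcal E$. The matrix $U_k$ is an orthonormal basis of the column space of $A_k$, and $P_k=U_kU_k^\top$. For an orthogonal projector $V$ on $\mathbb R^{p_k}$, we write $V\mathcal X=\mathcal X\times_kV$ and use the same letter for its Kronecker extension to $\mathbb R^p$.

The symbol $\|\cdot\|$ is the Euclidean or spectral norm. Also, $\|\mathcal E\|_{\rm inj}=\sup\langle\mathcal E,v_0\circ\cdots\circ v_K\rangle$, the supremum being over unit vectors. A tensor $\mathcal Y$ with ranks at most $m_1,\dots,m_K$ in modes $1,\dots,K$ is a sum of $m_1\cdots m_K$ orthogonal tensors of rank at most one. Hence

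$$|\langle\mathcal E,\mathcal Y\rangle|\le(m_1\cdots m_K)^{1/2}\|\mathcal E\|_{\rm inj}\|\mathcal Y\|_F.\tag{1.3}$$

Limits are taken as $\min_{0\le j\le K}p_j\to\infty$. The constants $c,C$ do not depend on the dimensions or on $\beta$.

## 2. Methodology

### 2.1. Least squares and projection estimation

After concentrating out the factors as in [5], least squares becomes

$$\widehat P\in\arg\max_V\|\mathcal X\times_{k=1}^KV_k\|_F,\qquad \widehat{\mathcal S}=\mathcal X\times_{k=1}^K\widehat P_k.\tag{2.1}$$

Here $V=(V_1,\dots,V_K)$ ranges over orthogonal projectors of ranks $r_1,\dots,r_K$. This problem is NP-hard in general [12].

Let $X_k(V)=\operatorname{mat}_k(\mathcal X\times_{j\ne0,k}V_j)$, and let $\Phi_k(V)$ project onto its $r_k$ leading left singular vectors. The recursive projection algorithm of [5], a form of higher-order orthogonal iteration [9], is

$$P_k^{(s+1)}=\Phi_k(P^{(s)}),\qquad 1\le k\le K.\tag{2.2}$$

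### 2.2. Initial projection matrices

Mode-wise principal components are not an adequate start for weak factors. The noise alone can create an eigengap of order $N/p_k$ in the mode-$k$ Gram matrix.

For a symmetric $p\times p$ matrix $Z$ and $J\subseteq\{1,\dots,K\}$, the *partial transpose* $Z^{\Gamma_J}$ exchanges the row and column indices of the modes in $J$. Define the norm

$$\|\mathcal X\|_{\rm ppt}^2=\max\Big\{\sum_t\operatorname{Vec}(\mathcal X_t)^\top Z\operatorname{Vec}(\mathcal X_t):\ \operatorname{Tr}Z=1,\ Z^{\Gamma_J}\succeq0\text{ for all }J\Big\}.\tag{2.3}$$

The case $J=\emptyset$ gives $Z\succeq0$. This is a semidefinite program of polynomial size. Kronecker products of rank-one projectors are feasible, so $\|\cdot\|_{\rm inj}\le\|\cdot\|_{\rm ppt}\le\|\cdot\|_F$.

**Algorithm 1** (initial estimator for mode $k$). Set $R_0=I_{p_k}$. For $i=1,2,\dots$:

1. Compute $\nu_{k,i}=\|R_{i-1}\mathcal X\|_{\rm ppt}^2$ and a maximiser $Z_i$.
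2. Let $Y_i$ be the partial trace of $Z_i$ over all modes except $k$, and let $v_i$ be a leading unit eigenvector of $Y_i$.
3. Set $R_i=R_{i-1}-v_iv_i^\top$.

Return $P_k^{(0)}=\sum_{i\le r_k}v_iv_i^\top$. If some $\nu_{k,i}$ is zero, stop and set all later values to zero.

### 2.3. Estimation of factor numbers

For $q=8,12,\dots$, put

$$\tau_q=\min\{\tau_4,\ N^{2/q}(\log N)^{3/2}\tau_\infty\}.$$

Given a fixed $r_{\max}\ge\max_kr_k$ and $q\in\{4,8,\dots\}$, we use a ratio criterion of the type considered in [5]:

$$\widehat r_k=\arg\max_{1\le i\le r_{\max}}\frac{\nu_{k,i}}{\nu_{k,i+1}+\tau_q}.\tag{2.4}$$

## 3. Theoretical results

### 3.1. Assumptions

**Assumption 1.** The tensor $\mathcal S$ is non-random, and $K,r_1,\dots,r_K$ are fixed. For a constant $C_0>1$, we have $\|\mathcal S\|_F^2\le C_0\beta^2$ and $\lambda_{r_k}(S_kS_k^\top)\ge\beta^2$ for $1\le k\le K$.

Suppose that the eigenvalues of $A_k^\top A_k$ are of order $p_k^{\alpha_k}$, and that the mode-wise second moments of the factors have positive definite limits. Then Assumption 1 holds with $\beta^2\asymp T\prod_kp_k^{\alpha_k}$. Random factors that are independent of the noise are covered by conditioning.

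**Assumption 2($q$).** The entries $e_x$ of $\mathcal E$ are centred and have $q$ finite moments. For constants $C_2,\dots,C_q>0$,

$$\max_{x^1}\sum_{x^2,\dots,x^l}|\operatorname{cum}(e_{x^1},\dots,e_{x^l})|\le C_l,\qquad 2\le l\le q.$$

For $q\ge4$ this gives

$$\max_{x,y}\sum_{z,w}|\operatorname{Cov}(e_xe_y,e_ze_w)|\le C_4+2C_2^2.\tag{3.1}$$

Consequently Assumption 2(4) implies Assumption 3 of [5], and our lower bounds apply to the noise class of that paper.

Let $\mathcal P_q(\beta)$ be the set of models with $r_1=\cdots=r_K=1$ that satisfy Assumptions 1 and 2($q$), for any given choice of the constants. Let $\mathcal P_q(0)$ be the set of models with $\mathcal S=0$ that satisfy Assumption 2($q$).

### 3.2. Impossibility below the threshold

**Theorem 3.1.** *Suppose that either*

*(i) $q=4$ and $\beta^2=o(\tau_4)$; or*

*(ii) $q\ge4$ is any fixed integer and $\beta^2=o(\tau_\infty)$.*

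*Then, for every $1\le k\le K$,*

$$\inf_{\widetilde P}\sup_{\mathcal P_q(\beta)}\mathbb E\|\widetilde P-P_k\|^2\to1,\qquad \inf_\phi\Big\{\sup_{\mathcal P_q(0)}\mathbb E\phi+\sup_{\mathcal P_q(\beta)}\mathbb E(1-\phi)\Big\}\to1.$$

*The infima are over all estimators $\widetilde P$ that are rank-one projectors and all tests $\phi$.*

Both limits equal the risk of a random guess. In particular, below the threshold one cannot even estimate the number of factors.

The formula for $\tau_4$ has a simple reading. An unfolding arranges the data as $p_J$ observations of dimension $N/p_J$. The unknown noise covariance shifts their Gram matrix by up to a multiple of $p_J$. Four moments bound its fluctuation by $N/\sqrt{p_J}$. An unfolding discards most of the tensor structure, yet part (i) says that no use of that structure lowers the threshold.

In part (ii), when $\bar p<\sqrt N$, the least favourable noise is independent of the signal. Its moments up to order $q$ are exactly those of independent Gaussian entries. Knowing all these moments would therefore not help.

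### 3.3. Asymptotic properties of the least squares estimator

Put $\Lambda_k=U_k^\top S_kS_k^\top U_k$ and

$$w_k=\frac{p_k}{\beta^2}+\frac{\bar p^{\,2}}{\beta^4}.$$

**Theorem 3.2.** *Let Assumptions 1 and 2($q$) hold with $q\in\{4,8,12,\dots\}$, and let $\beta^2/\tau_q\to\infty$. With probability tending to one, the maximiser in (2.1) is unique. The basis $\widehat U_k=\widehat P_kU_k(U_k^\top\widehat P_kU_k)^{-1}$ satisfies*

$$\big\|\widehat U_k-U_k-(I-P_k)E_kS_k^\top U_k\Lambda_k^{-1}\big\|_F=O_P(\bar p/\beta^2).\tag{3.2}$$

*Moreover, $\|\widehat P_k-P_k\|^2=O_P(w_k)$ and $\|\widehat{\mathcal S}-\mathcal S\|_F^2=O_P(\bar p)$.*

Since $\tau_q\ge\bar p$, we have $w_k\to0$. This rate cannot be improved, even with Gaussian noise.

**Theorem 3.3.** *If $\beta^2\ge\bar p$, then for every $q\ge4$ there is $c>0$ such that*

$$\liminf\ \inf_{\widetilde P}\sup_{\mathcal P_q(\beta)}\mathbb P\big(\|\widetilde P-P_k\|^2\ge cw_k\big)\ge\tfrac12.$$

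For strong factors, $w_k\asymp(Tp_{-k})^{-1}+p^{-2}+\sum_{j\ge1}(Tp_{-j})^{-2}$. Thus the terms $(Tp_j^2)^{-1}$ and $(p_k^2p_j^4)^{-1}$ in Corollary 3.1 of [5] are avoidable, and the remaining terms are not.

### 3.4. Asymptotic properties of the recursion and of the factor numbers

**Theorem 3.4.** *Under the conditions of Theorem 3.2, $\varepsilon:=\|\mathcal E\|_{\rm ppt}/\beta=O_P(\sqrt{\tau_q}/\beta)$. With probability tending to one, $\widehat r_k=r_k$ for all $k$, and the recursion (2.2), started from Algorithm 1, satisfies*

$$\max_k\|P_k^{(s)}-\widehat P_k\|\le(C\varepsilon)^{s+1}\qquad\text{for all }s\ge0.$$

The least squares solution is therefore obtained to accuracy $\delta$ from a bounded number of semidefinite programs and $O(\log(1/\delta))$ projection steps.

### 3.5. Comparable dimensions

**Corollary 3.1.** *Let $T\asymp p_1\asymp\cdots\asymp p_K\asymp n$ and $\beta^2\asymp n^{1+K\alpha}$, which corresponds to loadings of strength $n^\alpha$. Define*

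$$\alpha_4=\frac23-\frac{K\bmod3}{6K},\qquad \alpha_\infty=\frac12-\frac1{2K}.$$

*Under Assumption 2(4), consistent estimation of the loading spaces is possible if $\alpha>\alpha_4$ and impossible if $\alpha<\alpha_4$. Under Assumption 2($q$), with $q$ a multiple of four, it is possible if $\alpha>\alpha_\infty+2(K+1)/(qK)$ and impossible if $\alpha<\alpha_\infty$.*

| $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Mode-wise eigengap, $1-1/K$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 |
| $\alpha_4$ | 1/2 | 2/3 | 5/8 | 3/5 | 2/3 |
| $\alpha_\infty$ | 1/4 | 1/3 | 3/8 | 2/5 | 5/12 |

The four-moment exponent is not monotone in $K$. It equals the mode-wise level for $K=2,3$ and is strictly smaller for $K\ge4$. The transition is abrupt: as $\alpha$ crosses $\alpha_4$, the error falls from its maximal value to a fixed negative power of $n$.

## 4. Concluding remarks

Under four summable cumulants, we have identified the weakest estimable factors and the optimal rate. Least squares attains both. Further moments lower the threshold towards $\tau_\infty$, but never past it. Going below $\tau_\infty$ requires assumptions of another kind, such as independence. Our least favourable laws are mixtures, and we make no claim about noise that is required to be mixing or linear.

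For fixed $q>4$, our bounds differ by up to a factor $N^{O(1/q)}$, and the exact exponent remains open. We have also not treated factors of different strengths within one mode.

## 5. Technical details

### Proof of Theorem 3.1

Call a random tensor *admissible* if it satisfies Assumption 2($q$) with some constants that do not depend on the dimensions. For a sequence $\theta>0$, put $\mu^2=\theta/N$ and consider

$$\mathcal S=\mu\,u_0\circ\cdots\circ u_K.$$

The vectors in $u=(u_0,\dots,u_K)$ are independent. Each has i.i.d. entries with mean zero, variance one and fourth moment at most three.

Say that $\theta$ is *hidden* if there are such vectors, a random tensor $\mathcal Y$, and an event $\Omega$ independent of $u$ with $\mathbb P(\Omega)\to1$, for which:

- (H1) $\mathcal Y$ is admissible;
- (H2) given $u$ and $\Omega$, the tensor $\mathcal Y-\mathcal S$ is centred Gaussian, and the absolute row sums of its covariance are bounded by a constant.

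**Step 1: reduction.** Let $\tau=\tau_4$ in case (i) and $\tau=\tau_\infty$ in case (ii). Put $\theta=\beta\sqrt\tau$, so that $\beta^2=o(\theta)$ and $\theta=o(\tau)$. Steps 2 and 3 show that $\theta$ is hidden.

Fix an integer $L$ and take independent copies $(u^i,\mathcal S^i,\mathcal Y^i,\Omega^i)$, $i\le L$. Set

$$\mathcal X=c_N\sum_{i=1}^L\mathcal Y^i,\qquad c_N^2=\sqrt{C_0}\,\beta^2/\theta\to0.$$

Given $u^1$ and $\Omega^1$, the noise $\mathcal X-c_N\mathcal S^1$ is $c_N$ times a sum of $L$ independent admissible tensors. Cumulants add, so for large $N$ this noise satisfies Assumption 2($q$) with the prescribed constants. Also, $\|c_N\mathcal S^1\|_F^2/\beta^2\to\sqrt{C_0}\in(1,C_0)$ in probability. Outside an event of vanishing probability, the conditional model therefore belongs to $\mathcal P_q(\beta)$.

Let $P^i$ project onto $u_k^i$. These $L$ directions are asymptotically orthogonal, so $\mathbb E\|\sum_iP^i\|\to1$. Since $\mathcal X$ is symmetric in the copies, every estimator satisfies

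$$\mathbb E\operatorname{Tr}(\widetilde PP^1)=\frac1L\,\mathbb E\operatorname{Tr}\Big(\widetilde P\sum_iP^i\Big)\le\frac{1+o(1)}L.$$

For rank-one projectors, $\|\widetilde P-P^1\|^2=1-\operatorname{Tr}(\widetilde PP^1)$. The minimax risk is thus at least $1-1/L-o(1)$, and $L$ is arbitrary.

For testing, take $L=1$. By (H1), the law of $\mathcal X$ belongs to $\mathcal P_q(0)$ for large $N$. Up to mass $o(1)$, it is also a mixture of laws in $\mathcal P_q(\beta)$. This gives the second limit.

**Step 2: every $\theta=o(\tau_4)$ is hidden when $q=4$.** Let the entries of each $u_j$ equal $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Their first four moments are Gaussian.

Let $\mathbf J=(J_1,J_2,J_3)$ range over the ordered partitions of $\{0,\dots,K\}$, with empty blocks allowed. Group the modes of $z\in\mathbb R^N$ accordingly, and put

$$Q_{\mathbf J}(z)=\sum_{a,a',b,b',c,c'}z_{abc}\,z_{ab'c'}\,z_{a'bc'}\,z_{a'b'c}.\tag{5.1}$$

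The three blocks use the three pairings of the four factors. Permuting the factors permutes the pairings arbitrarily, so $Q_{\mathbf J}$ does not depend on the order of the blocks. Wick's formula in each mode gives

$$\mathbb E\langle\mathcal S,z\rangle^4=\mu^4\sum_{\mathbf J}Q_{\mathbf J}(z).$$

Call $J$ *heavy* if $p_J\ge\tau_4$. Since $N^{2/3}\le\tau_4\le N$, the set of all modes is heavy, and a partition has at most one heavy block.

*Partitions with a heavy block.* Let $D^J$ be the Kronecker product whose $j$th factor is $I$ for $j\in J$ and $u_ju_j^\top-I$ for $j\notin J$. Then $\langle\mathcal S,z\rangle^2=\mu^2\sum_Jz^\top D^Jz$. The terms of this sum are orthogonal in $L^2$, and Wick's formula gives

$$\mathbb E(z^\top D^Jz)^2=\sum_{\mathbf J:\,J_1=J}Q_{\mathbf J}(z).$$

Put $\Xi=\mu^2\sum_{J\text{ heavy}}D^J$. The absolute row sums of $D^J$ are at most $3^{K+1}N/p_J$. Those of $\Xi$ are therefore at most $c_1=6^{K+1}$ once $\theta\le\tau_4$. Given $u$, let $\mathcal W$ be centred Gaussian with covariance $c_1I-\Xi$.

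Write $f=\langle\mathcal S,z\rangle^2$, $g=z^\top\Xi z$ and $v=c_1\|z\|^2$. Then $\mathbb Ef=\mathbb Eg$ and $\mathbb Efg=\mathbb Eg^2$. Hence $\mathcal S+\mathcal W$ has covariance $c_1I$, and

$$\mathbb E\langle\mathcal S+\mathcal W,z\rangle^4=\mathbb E\big[f^2+6f(v-g)+3(v-g)^2\big]=3v^2+\mathbb Ef^2-3\mathbb Eg^2.$$

The heavy block of a partition can occupy any of three positions. Thus $3\mathbb Eg^2$ is $\mu^4$ times the sum of $Q_{\mathbf J}$ over all partitions with a heavy block. It follows that

$$\operatorname{cum}_4\langle\mathcal S+\mathcal W,z\rangle=\mu^4\sum_{\mathbf J\text{ without a heavy block}}Q_{\mathbf J}(z).\tag{5.2}$$

*Partitions without a heavy block.* Take such a partition, and order its blocks so that their sizes $n_i=p_{J_i}$ satisfy $n_1\ge n_2\ge n_3$. Apply the definition of $\tau_4$ twice.

- With $J=J_1$, the inequality $n_1<\tau_4$ forces $\tau_4\le N/\sqrt{n_1}$.
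- With $J=J_2\cup J_3$, the inequality $n_2n_3\le N^{2/3}$ gives $\tau_4\le N/\sqrt{n_2n_3}$.

Therefore $\gamma:=\tau_4^2/N^2\le1/m$, where $m=\max\{n_1,n_2n_3\}\ge\sqrt N$. Lemma A.1 applies. Summing independent vectors from that lemma, one for each term of (5.2), gives a symmetrically distributed $\zeta$ whose covariance is a bounded multiple of $I$. Since $\gamma/m\le1/N$,

$$\operatorname{cum}_4\langle\zeta,z\rangle=-\gamma\sum_{\mathbf J\text{ without a heavy block}}Q_{\mathbf J}(z)+a_N\|z\|^4,\qquad0\le a_N\le C/N.$$

Let $\Omega$ be an independent event with $\mathbb P(\Omega^c)=\mu^4/\gamma=(\theta/\tau_4)^2\to0$. Let $\widetilde\zeta$ equal $\zeta$ on $\Omega^c$, and a centred Gaussian vector with the same covariance on $\Omega$. Take all these variables independent of $(u,\mathcal W)$. The fourth cumulant of $\widetilde\zeta$ is $\mathbb P(\Omega^c)$ times that of $\zeta$.

The tensor $\mathcal Y=\mathcal S+\mathcal W+\widetilde\zeta$ is symmetrically distributed, and its covariance is a bounded multiple of $I$. By (5.2),

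$$\operatorname{cum}_4\langle\mathcal Y,z\rangle=\mathbb P(\Omega^c)\,a_N\|z\|^4.$$

The symmetric four-index array that represents $\|z\|^4$ has absolute sum $N$ when its first index is fixed. This proves (H1). Condition (H2) holds by construction.

**Step 3: every $\theta=o(\tau_\infty)$ is hidden for every $q$.** We split the sequence of dimensions into two cases.

Suppose first that $\bar p=p_j\ge\sqrt N$. Let $u_j$ be standard Gaussian, let the other vectors consist of random signs, and put $v=\bigotimes_{l\ne j}u_l$. The absolute row sums of $\mu^2vv^\top$ equal $\theta/\bar p\le1$ for large $N$. Given $u$, let $\mathcal Y-\mathcal S$ be centred Gaussian with covariance $I_{p_j}\otimes(I-\mu^2vv^\top)$. Given $v$ alone, $\mathcal Y$ is standard Gaussian. Both conditions hold, with $\Omega$ the whole space.

Suppose next that $\bar p<\sqrt N$, and let all entries of $u$ be random signs. Let $\mathbb Q$ be the law of a standard Gaussian tensor $\mathcal G$, and let $\mathbb Q_1$ be the law of $\mathcal S+\mathcal G$. For the normalised Hermite polynomial with multi-index $a$, we have $\mathbb E_{\mathbb Q_1}h_a=\mathbb E\,\mathcal S^a/\sqrt{a!}$. By Cauchy–Schwarz, every polynomial $f$ of degree at most $q$ satisfies

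$$|\mathbb E_{\mathbb Q_1}f-\mathbb E_{\mathbb Q}f|\le\eta\|f\|_{L^2(\mathbb Q)},\qquad \eta^2=\sum_{l=1}^q\frac{\mathbb E\langle\mathcal S,\mathcal S'\rangle^l}{l!},$$

where $\mathcal S'$ is an independent copy. Since $\langle\mathcal S,\mathcal S'\rangle=\mu^2\prod_j\langle u_j,u_j'\rangle$, Khintchine's inequality bounds the $l$th term by $C(\theta/\sqrt N)^l$. Thus $\eta\to0$.

Gaussian hypercontractivity gives $\|f\|_{L^4}\le3^{q/2}\|f\|_{L^2}$, and Hölder's inequality then gives $\|f\|_{L^2}\le3^q\|f\|_{L^1}$. Put $\rho=3^q\eta$. By the Hahn–Banach theorem in $L^1(\mathbb Q)$, there is a function $h$ with $|h|\le\rho$ such that

$$\mathbb E_{\mathbb Q}(hf)=\mathbb E_{\mathbb Q_1}f-\mathbb E_{\mathbb Q}f\qquad\text{whenever }\deg f\le q.$$

Taking $f=1$ shows that $\mathbb Q_2=(1-h/\rho)\mathbb Q$ is a probability measure. The mixture $(\mathbb Q_1+\rho\mathbb Q_2)/(1+\rho)$ has the same moments as $\mathbb Q$ up to order $q$. Let $\Omega$ be an independent event of probability $1/(1+\rho)$. Put $\mathcal Y=\mathcal S+\mathcal G$ on $\Omega$, and draw $\mathcal Y$ from $\mathbb Q_2$ otherwise. Then (H1) and (H2) hold. ∎

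### Proof of Theorem 3.2

By Lemma A.3, $\varepsilon=\|\mathcal E\|_{\rm ppt}/\beta=o_P(1)$. We work on the event that $\varepsilon$ is small. Lemma A.5 gives uniqueness and $\max_k\|\widehat P_k-P_k\|\le C\varepsilon$. With (1.3), it also gives $\|\widehat{\mathcal S}-\mathcal S\|_F\le C\varepsilon\beta$.

*A deterministic expansion.* Put $\mathcal C=\beta^{-1}\mathcal S\times_{k=1}^KU_k^\top$ and $e=\mathcal E/\beta$. For $\vartheta=(\mathcal H,\Delta_1,\dots,\Delta_K)$ with $U_k^\top\Delta_k=0$, define

$$\psi(\vartheta)=(\mathcal C+\mathcal H)\times_{k=1}^K(U_k+\Delta_k).$$

Then $\widehat{\mathcal S}/\beta=\psi(\widehat\vartheta)$, where $\widehat\Delta_k=\widehat U_k-U_k$ and $\widehat{\mathcal H}=\beta^{-1}(\widehat{\mathcal S}-\mathcal S)\times_{k=1}^KU_k^\top$. In particular, $\|\widehat\vartheta\|\le C\varepsilon$.

Let $\Psi=\psi'(0)$. The $K+1$ terms of $\Psi\vartheta$ are orthogonal, so

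$$\|\Psi\vartheta\|_F^2=\|\mathcal H\|_F^2+\beta^{-2}\sum_k\|\Delta_kU_k^\top S_k\|_F^2\ge\|\vartheta\|^2.$$

Define a linear map $\vartheta^*$ and a bilinear map $B$ by

$$\vartheta^*(e)=(\Psi^\top\Psi)^{-1}\Psi^\top e,\qquad\langle B(e,\vartheta),\eta\rangle=\langle e,\psi''(0)[\vartheta,\eta]\rangle.$$

The derivatives of the polynomial $\psi$ are bounded near zero. Every term in the Taylor expansion of $\psi'(\vartheta)\eta$ has mode-$k$ rank at most $3r_k$. By (1.3),

$$\|\vartheta^*(e)\|\le C\|e\|_{\rm inj},\qquad\|B(e,\vartheta)\|\le C\|e\|_{\rm inj}\|\vartheta\|.\tag{5.3}$$

For the same reason, the first-order condition $\psi'(\widehat\vartheta)^\top\{\psi(\widehat\vartheta)-\psi(0)-e\}=0$ becomes

$$\Psi^\top\Psi\{\widehat\vartheta-\vartheta^*(e)\}=B(e,\widehat\vartheta)+O(\|\widehat\vartheta\|^2).$$

The right side has norm at most $C\varepsilon\|\widehat\vartheta\|$, so $\|\widehat\vartheta\|\le2\|\vartheta^*(e)\|$. Splitting $\widehat\vartheta$ inside $B$ and using (5.3) again gives

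$$\|\widehat\vartheta-\vartheta^*(e)\|\le2\|B(e,\vartheta^*(e))\|+C\|\vartheta^*(e)\|^2.\tag{5.4}$$

*Moment bounds.* Let $\mathcal G,\mathcal G'$ be independent standard Gaussian tensors. Let $\mathcal G_\Sigma$ be centred Gaussian with the covariance of $\mathcal E$, whose norm is at most $C_2$. A union bound over nets of the unit spheres shows that the squared injective norm of each of these tensors has mean $O(\bar p)$. Hence

$$\mathbb E\|\vartheta^*(\mathcal E)\|^2=\mathbb E\|\vartheta^*(\mathcal G_\Sigma)\|^2\le C\bar p.$$

The vector $B(\mathcal E,\vartheta^*(\mathcal E))$ is quadratic in $\mathcal E$. Its mean is unchanged if $\mathcal E$ is replaced by $\mathcal G_\Sigma$, so by (5.3) the mean has norm $O(\bar p)$. Write its coordinates as $\mathcal E^\top B_i\mathcal E$, where $B_i$ are the matrices of the bilinear map $B(\cdot,\vartheta^*(\cdot))$. By (3.1) and (5.3),

$$\sum_i\operatorname{Var}(\mathcal E^\top B_i\mathcal E)\le C\sum_i\|B_i\|_F^2=C\,\mathbb E\|B(\mathcal G,\vartheta^*(\mathcal G'))\|^2\le C\bar p^{\,2}.$$

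Thus the right side of (5.4) is $O_P(\bar p/\beta^2)$.

By orthogonality, the $\Delta_k$ component of $\vartheta^*(e)$ is $(I-P_k)E_kS_k^\top U_k\Lambda_k^{-1}$. This proves (3.2). That component has mean squared norm at most $C_2p_k\operatorname{Tr}\Lambda_k^{-1}\le Cp_k/\beta^2$. The two rates follow from $\|\widehat P_k-P_k\|\le\|\widehat\Delta_k\|$ and $\|\widehat{\mathcal S}-\mathcal S\|_F\le C\beta\|\widehat\vartheta\|$. ∎

### Proof of Theorem 3.3

Put $\sigma^2=C_2/2$. It suffices to treat the two terms of $w_k$ separately.

For the first term, take i.i.d. $N(0,\sigma^2)$ noise and a rank-one signal of norm $\beta$ that is fixed in all modes except $k$. In mode $k$, use the unit vectors

$$\big(\sqrt{1-\delta^2},\ \delta\omega/\sqrt{p_k-1}\big),\qquad\omega\in\{\pm1\}^{p_k-1},\qquad\delta^2=cp_k/\beta^2.$$

By the Varshamov–Gilbert bound, there are $e^{(p_k-1)/8}$ sign vectors with pairwise Hamming distance at least $(p_k-1)/4$. The corresponding projectors are at least $\delta/\sqrt2$ apart. The Kullback–Leibler divergences are at most $2cp_k/\sigma^2$. For small $c$, Fano's inequality gives the claim.

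The second term matters only if $\bar p=p_j$ for some $j\ne k$. Let $v$ be the Kronecker product of the constant unit vectors $a_l\in\mathbb R^{p_l}$, $l\ne j$. Obtain $v'$ by replacing $a_k$ with $a_k\cos\delta+a\sin\delta$. Here $\delta=c\bar p/\beta^2$, and $a\perp a_k$ is a unit vector with entries bounded by $2/\sqrt{p_k}$.

Put $\lambda^2=\sqrt{C_0}\beta^2/\bar p$ and $D=\lambda^2(vv^\top-v'v'^\top)$. The absolute row sums of $D$ are at most $C\lambda^2\delta\le\sigma^2$ for small $c$. With $g\sim N(0,I_{p_j})$, compare two models:

- the signal $\lambda g\otimes v$, with Gaussian noise of covariance $\sigma^2I$;
- the signal $\lambda g\otimes v'$, with Gaussian noise of covariance $I_{p_j}\otimes(\sigma^2I+D)$.

They give the same law of $\mathcal X$. Conditionally on $g$, both belong to $\mathcal P_q(\beta)$ with probability tending to one. Their mode-$k$ projectors are $\sin\delta$ apart. Every estimator therefore errs by at least $\frac12\sin\delta$, with probability at least $\frac12-o(1)$, in one of them. ∎

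### Proof of Theorem 3.4

The bound on $\varepsilon$ is Lemma A.3. Convergence follows from Lemmas A.4 and A.5. By Lemma A.4, the ratio in (2.4) is $O_P(1)$ for $i<r_k$. For $i>r_k$ it is at most $\nu_{k,r_k+1}/\tau_q=O_P(1)$. For $i=r_k$ it is at least $c\beta^2/(C\|\mathcal E\|_{\rm ppt}^2+\tau_q)$, which diverges in probability. ∎

### Proof of Corollary 3.1

We have $\tau_4\asymp n^a$, where $a=\min_m\max\{m,K+1-m/2\}$ over integers $0\le m\le K+1$. For $K=3l$, $3l+1$ and $3l+2$, the minimum is $2l+1$, $2l+3/2$ and $2l+2$, respectively. In each case $a=1+K\alpha_4$. Also, $\tau_\infty\asymp n^{1+K\alpha_\infty}$. Apply Theorems 3.1 and 3.2. ∎

## Appendix A. Technical lemmas

The first lemma supplies the negative fourth cumulants used in Theorem 3.1(i).

**Lemma A.1.** *Let $\mathbf J$ have block sizes $n_1,n_2,n_3$. Suppose that $m=\max\{n_1,n_2n_3\}\ge2$ and $0<\gamma\le1/m$. There is a symmetrically distributed $\zeta\in\mathbb R^N$, with covariance $cI$ for some $c\le3$, such that*

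$$\operatorname{cum}_4\langle\zeta,z\rangle=-\gamma Q_{\mathbf J}(z)+\frac\gamma m\|z\|^4\qquad\text{for all }z.$$

*Proof.* View $z$ as an $n_1\times n_2n_3$ matrix with singular values $\sigma_i$, and put $M=z^\top z$. By (5.1), $Q_{\mathbf J}(z)=\sum M_{bc,b'c'}M_{bc',b'c}$.

Let $O$ be a Haar orthogonal matrix of size $m$, and let $\zeta'$ be the $n_1\times n_2n_3$ corner of $\sqrt m\,O$. Its covariance is $I$, and $\langle\zeta',z\rangle$ has the law of $\sqrt m\sum_i\sigma_iO_{ii}$. The nonzero fourth moments of the diagonal entries are

$$\mathbb EO_{11}^4=\frac3{m(m+2)},\qquad\mathbb EO_{11}^2O_{22}^2=\frac{m+1}{m(m-1)(m+2)}.$$

Therefore

$$\operatorname{cum}_4\langle\zeta',z\rangle=\gamma_m\Big(\frac{\|z\|^4}m-\operatorname{Tr}M^2\Big),\qquad\gamma_m=\frac{6m}{(m-1)(m+2)}\in\Big[\frac3m,\frac6m\Big].$$

Next, conjugate a fixed antisymmetric orthogonal matrix of size $2n$ by a Haar orthogonal matrix. Take its leading $n\times n$ corner and multiply by $\sqrt{2n-1}$. The result is antisymmetric, with norm at most $\sqrt{2n}$. By invariance under signed permutations, its entries above the diagonal are centred and uncorrelated, with unit variance.

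Let $R,R'$ be independent matrices of this kind, of sizes $n_2,n_3$. Then $H=R\otimes R'$ is symmetric and centred, and $\|H\|\le2\sqrt m$. Using $\mathbb ER_{ij}R_{kl}=\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}$ for both factors,

$$\mathbb E(\operatorname{Tr}HM)^2=\sum M_{bc,b'c'}\big(M_{bc,b'c'}-M_{b'c,bc'}-M_{bc',b'c}+M_{b'c',bc}\big)=2\operatorname{Tr}M^2-2Q_{\mathbf J}(z).$$

Given $H$, let $\zeta''$ be centred Gaussian with covariance $I_{n_1}\otimes(2I+\sqrt{\gamma_m/6}\,H)$. This matrix is positive semidefinite because $\gamma_m\le6/m$. The unconditional covariance is $2I$. The fourth cumulant of a centred Gaussian scale mixture is three times the variance of its conditional variance, so

$$\operatorname{cum}_4\langle\zeta'',z\rangle=\gamma_m\{\operatorname{Tr}M^2-Q_{\mathbf J}(z)\}.$$

Take $\zeta'$ and $\zeta''$ independent, and put $\zeta=(\gamma/\gamma_m)^{1/4}(\zeta'+\zeta'')$. ∎

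The next two lemmas concern the norm (2.3).

**Lemma A.2.** *Let $V$ be an orthogonal projector on mode $k$, and let $Z$ be feasible in (2.3).*

*(i) $\|V\mathcal Y\|_{\rm ppt}\le\|\mathcal Y\|_{\rm ppt}$.*

*(ii) If $Z$ is a maximiser for $\mathcal Y\ne0$, then $\{\operatorname{Tr}(VZ)\}^{1/2}\le2\|V\mathcal Y\|_{\rm ppt}/\|\mathcal Y\|_{\rm ppt}$.*

*(iii) Let $0\in J$, and put $M_J=\operatorname{mat}_J(\mathcal E)^\top\operatorname{mat}_J(\mathcal E)$. Let $Z'$ be the partial trace of $Z$ over $J\setminus\{0\}$. Then $\operatorname{Tr}Z'=1$, all partial transposes of $Z'$ are positive semidefinite, and*

$$\sum_t\operatorname{Vec}(\mathcal E_t)^\top Z\operatorname{Vec}(\mathcal E_t)\le\operatorname{Tr}(Z'M_J).$$

*Proof.* Write $|\mathcal Y|_Z^2$ for the objective in (2.3), so that $|\cdot|_Z$ is a seminorm. Since $(VZV)^{\Gamma_J}=VZ^{\Gamma_J}V$, the matrix $VZV$ is $\operatorname{Tr}(VZ)$ times a feasible matrix. This proves (i), and also gives $|V\mathcal Y|_Z\le\eta\|V\mathcal Y\|_{\rm ppt}$, where $\eta^2=\operatorname{Tr}(VZ)$. Applying this to $V$ and $I-V$ at a maximiser yields

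$$\|\mathcal Y\|_{\rm ppt}\le\eta\|V\mathcal Y\|_{\rm ppt}+\sqrt{1-\eta^2}\,\|\mathcal Y\|_{\rm ppt}.$$

Part (ii) follows from $1-\sqrt{1-\eta^2}\ge\eta^2/2$.

A partial trace preserves positivity and commutes with transposition of the remaining modes. This gives the first two claims of (iii). For the last, let $W_{ij}$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$ and zeros elsewhere. Every square matrix $Y$ satisfies

$$(\operatorname{Tr}Y)I-Y=\sum_{i<j}W_{ij}Y^\top W_{ij}^\top.$$

Applying this identity on the modes in $J\setminus\{0\}$ gives

$$Z'\otimes I-Z=\sum_{i<j}(I\otimes W_{ij})Z^{\Gamma_{J\setminus\{0\}}}(I\otimes W_{ij})^\top\succeq0,$$

which proves the inequality. ∎

**Lemma A.3.** *Under Assumption 2($q$) with $q\in\{4,8,\dots\}$, we have $\|\mathcal E\|_{\rm ppt}^2=O_P(\tau_q)$.*

*Proof.* Define $M_J$ as above for every $J$. Then $\|\mathbb EM_J\|\le C_2p_J$. By (3.1), each of the $(N/p_J)^2$ entries of $M_J$ has variance at most $Cp_J$. Hence

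$$\|\operatorname{mat}_J(\mathcal E)\|^2=O_P(p_J+N/\sqrt{p_J}).$$

Lemma A.2(iii), applied to $J$ or its complement, gives $\|\mathcal E\|_{\rm ppt}\le\|\operatorname{mat}_J(\mathcal E)\|$. This proves the bound $O_P(\tau_4)$.

For the other bound, let $J_3$ be the longest initial segment of $0,1,\dots,K$ with $p_{J_3}\le\tau_\infty$. Let $J_1$ consist of the next mode and $J_2$ of the remaining modes. All three sizes $n_i=p_{J_i}$ are at most $\tau_\infty$. For $y,y'\in\mathbb R^N$, define the $n_1n_2\times n_1n_2$ matrix

$$W(y,y')_{ab,a'b'}=\sum_cy_{ab'c}\,y'_{a'bc},$$

and put $\overline W(y)=W(y,y)-\mathbb EW(y,y)$. The symmetric matrix $\overline W(\mathcal E)$ is the partial transpose over $J_2$ of $M_{J_3}-\mathbb EM_{J_3}$. Partial transposition preserves the trace inner product, so Lemma A.2(iii) gives

$$\|\mathcal E\|_{\rm ppt}^2\le C_2\tau_\infty+\|\overline W(\mathcal E)\|.$$

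Put $m=q/2$, which is even. It suffices to show that

$$\mathbb E\operatorname{Tr}\overline W(\mathcal E)^m\le CN(\log N)^{3m/2}\tau_\infty^m.\tag{A.1}$$

*Comparison with a Poisson field.* For each tuple $\mathbf x=(x^1,\dots,x^l)$ with $2\le l\le q$, let $a_{\mathbf x}$ be the sum of the corresponding coordinate vectors. Let the $\xi_{\mathbf x}$ be independent Poisson variables with means $|\operatorname{cum}(e_{x^1},\dots,e_{x^l})|$. Put

$$y=\sum_{\mathbf x}(\xi_{\mathbf x}-\mathbb E\xi_{\mathbf x})a_{\mathbf x}.$$

Every cumulant of a Poisson variable equals its mean. Thus each joint cumulant of $y$ of order $2,\dots,q$ is at least the absolute value of the corresponding cumulant of $\mathcal E$.

The trace in (A.1) is a sum, with nonnegative coefficients, of products $\prod_{i=1}^m(e_{x^i}e_{z^i}-\mathbb Ee_{x^i}e_{z^i})$. The mean of each product is a sum of products of cumulants. It runs over the partitions of the $2m$ symbols that have no singleton and no block equal to one of the $m$ pairs. Comparing term by term,

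$$\mathbb E\operatorname{Tr}\overline W(\mathcal E)^m\le\mathbb E\operatorname{Tr}\overline W(y)^m\le N\,\mathbb E\|\overline W(y)\|^m.$$

*Symmetrisation.* Let $y'$ be an independent copy of $y$, built from $\xi'$, and put $y^\pm=y\pm y'$. The matrix $W(y,y)-W(y',y')$ is the symmetric part of $W(y^+,y^-)$. By Jensen's inequality, $\mathbb E\|\overline W(y)\|^m\le\mathbb E\|W(y^+,y^-)\|^m$.

Condition on $\xi^+=\xi+\xi'$. Then $y^+$ is fixed, and $y^-$ is a series in independent random signs with covariance $\sum_{\mathbf x}\xi^+_{\mathbf x}a_{\mathbf x}a_{\mathbf x}^\top$. Bounding by row sums, the norm $\rho$ of this covariance is at most $q^2\max_x\sum_{\mathbf x\ni x}\xi_{\mathbf x}^+$. The maximum is over $N$ Poisson variables with bounded means, so $\mathbb E\rho^m\le C(\log N)^m$.

Jensen's inequality allows us to replace the signs by Gaussian variables and then enlarge the covariance to $\rho I$. For every seminorm $\varphi$ determined by $\xi^+$ and every $l\ge1$, this gives

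$$\mathbb E\{\varphi(y^-)^l\mid\xi^+\}\le(\pi\rho/2)^{l/2}\,\mathbb E_{\mathcal G}\varphi(\mathcal G)^l,\tag{A.2}$$

where $\mathcal G$ is standard Gaussian.

*The Gaussian series.* For $W=W(y^+,\mathcal G)$, direct multiplication gives

$$\|\mathbb E_{\mathcal G}WW^\top\|=n_1\|\operatorname{mat}_{J_1}y^+\|^2,\qquad\|\mathbb E_{\mathcal G}W^\top W\|=n_2\|\operatorname{mat}_{J_2}y^+\|^2.$$

Let $v$ be the larger of these. The matrix Gaussian series inequality [20] states that $\mathbb P_{\mathcal G}(\|W\|\ge t)\le2n_1n_2e^{-t^2/(2v)}$. Hence $\mathbb E_{\mathcal G}\|W\|^m\le C(v\log N)^{m/2}$.

The triangle inequality, Jensen's inequality, (A.2) and the usual norm bound for Gaussian matrices give

$$\mathbb E\|\operatorname{mat}_{J_i}y^+\|^{2m}\le4^m\,\mathbb E\|\operatorname{mat}_{J_i}y^-\|^{2m}\le C(\log N)^m(n_i+N/n_i)^m.$$

Therefore $\mathbb Ev^m\le C(\log N)^m\tau_\infty^{2m}$. Finally, (A.2) and Cauchy–Schwarz yield

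$$\mathbb E\|W(y^+,y^-)\|^m\le C(\log N)^{m/2}(\mathbb E\rho^m\,\mathbb Ev^m)^{1/2}\le C(\log N)^{3m/2}\tau_\infty^m.$$

This proves (A.1). ∎

The last two lemmas are deterministic. In both, Assumption 1 holds and $\varepsilon=\|\mathcal E\|_{\rm ppt}/\beta$ is below a sufficiently small constant. In the proofs we rescale so that $\beta=1$.

**Lemma A.4.** *Algorithm 1 returns a projector with $\|P_k^{(0)}-P_k\|\le C\varepsilon$. The values $\nu_{k,i}$ are nonincreasing in $i$. They satisfy $\nu_{k,i}\asymp\beta^2$ for $i\le r_k$, and $\nu_{k,r_k+1}\le C\varepsilon^2\beta^2$.*

*Proof.* Suppose that $R_{i-1}$ is a projector and $\nu_{k,i}>0$. Lemma A.2(ii), with $V=I-R_{i-1}$, shows that $v_i$ lies in the range of $R_{i-1}$. By induction, the $v_i$ are orthonormal. Monotonicity follows from Lemma A.2(i).

For $i\le r_k$, the projector $I-R_{i-1}$ has rank less than $r_k$, so $\|R_{i-1}\mathcal S\|_F\ge1$. By (1.3),

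$$r^{-1/2}-\varepsilon\le\nu_{k,i}^{1/2}\le\sqrt{C_0}+\varepsilon.$$

Put $V=I-P_k$, and suppose that $\|Vv_l\|\le C\varepsilon$ for all $l<i\le r_k$. Since $V\mathcal S=0$,

$$\|VR_{i-1}\mathcal X\|_{\rm ppt}\le\varepsilon+\sqrt{C_0}\sum_{l<i}\|Vv_l\|\le C\varepsilon.$$

Lemma A.2(ii) gives $\operatorname{Tr}(VY_i)\le C\varepsilon^2\le1/2$. Hence $\lambda_1(Y_i)\ge1/(2r_k)$ and

$$\|Vv_i\|^2\le2r_k\operatorname{Tr}(VY_i)\le C\varepsilon^2.$$

After $r_k$ steps we obtain $\|P_k^{(0)}-P_k\|\le C\varepsilon$. This also gives $\|R_{r_k}\mathcal X\|_{\rm ppt}\le C\varepsilon$. ∎

**Lemma A.5.** *Put $d(V,V')=\max_k\|V_k-V_k'\|$ and $\mathcal B=\{V:d(V,P)\le1/(4K\sqrt{C_0})\}$. For $V,V'\in\mathcal B$,*

$$d(\Phi(V),P)\le C\varepsilon,\qquad d(\Phi(V),\Phi(V'))\le C\varepsilon\,d(V,V').$$

*The maximiser in (2.1) is unique, and it is the only fixed point of $\Phi$ in $\mathcal B$.*

*Proof.* Let $V\in\mathcal B$. The signal part of $X_k(V)$ has its columns in the range of $P_k$, and it is within $1/4$ of $S_k$. By (1.3), the noise part has spectral norm at most $\sqrt r\,\varepsilon$. Thus

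$$\sigma_{r_k}(X_k(V))\ge\tfrac12,\qquad\sigma_{r_k+1}(X_k(V))\le\tfrac14.\tag{A.3}$$

It follows that $\|(I-P_k)\Phi_k(V)\|\le2\|(I-P_k)X_k(V)\|\le C\varepsilon$, which is the first inequality.

Write $Q=\Phi_k(V)$ and $M=X_k(V)X_k(V)^\top$, and define $Q',M'$ from $V'$ in the same way. Let $\overline V_j$ project onto the sum of the ranges of $V_j$ and $V_j'$. Then

$$M-M'=X_k(\overline V)\,D\,X_k(\overline V)^\top,$$

where $D$ is the difference of two Kronecker products of projectors and $\|D\|\le Kd(V,V')$. The first inequality and (1.3) give $\|(I-Q')X_k(\overline V)\|\le C\varepsilon$ and $\|X_k(\overline V)\|\le C$.

With $Y=(I-Q')Q$, we have $(I-Q')(M-M')Q=YM-M'Y$. By (A.3), this matrix has norm at least $(1/4-1/16)\|Y\|$. Therefore $\|Q-Q'\|=\|Y\|\le C\varepsilon\,d(V,V')$.

Finally, let $\widehat P$ be any maximiser in (2.1). Comparing it with $P$ and using (1.3) gives $\|\mathcal S\times_{j=1}^K\widehat P_j\|_F\ge\|\mathcal S\|_F-2\sqrt r\,\varepsilon$. Hence

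$$\|\widehat P_k-P_k\|^2\le\|(I-\widehat P_k)S_k\|_F^2\le\|\mathcal S\|_F^2-\|\mathcal S\times_{j=1}^K\widehat P_j\|_F^2\le C\varepsilon,$$

so $\widehat P\in\mathcal B$. Each $\widehat P_k$ maximises the objective when the other projectors are held fixed. The gap in (A.3) then forces $\widehat P_k=\Phi_k(\widehat P)$. Since $\Phi$ is a contraction on $\mathcal B$, this fixed point is unique. ∎
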